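# Running Cellular Weisfeiler Leman on Colours

Claude

*Autonomous unpublished manuscript*

## Abstract

Cellular Weisfeiler Leman (CWL) extends the Weisfeiler Leman test (WL) from graphs to regular cell complexes. Jogl, Thiessen, and Gärtner showed that on finite complexes, WL applied to a graph called the cell encoding is at least as expressive as CWL. Earlier proofs either match the two-step neighbourhoods of two cells or decode them from two iterations of WL. We give a simpler proof that does neither. The stable WL colours have boundaries and co-boundaries of their own, so CWL can be run on them in place of the cells. A single substitution shows that every cell receives the same value as its colour. The argument also applies to CWL with all four adjacencies and to CW Networks, provided that the cell features are included in the encoding.

## 1 Introduction

WL bounds the ability of message passing graph neural networks (GNNs) to tell graphs apart (Xu et al., 2019; Morris et al., 2019). To get past this bound, Bodnar et al. (2021) lift graphs to regular cell complexes, on which they define the test CWL and a neural counterpart called CW Networks. Jogl et al. (2022) proved that this power is also available to ordinary message passing: a finite complex can be encoded as a graph on which WL is at least as expressive as CWL. Veličković (2022) argues for such reductions more generally.

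The obstacle in proving this is that a CWL message involves two cells, a neighbour and a higher-dimensional cell shared with that neighbour. Jogl et al. (2022) take two cells with the same stable WL colour and compare the inputs of their updates one by one. They use a bijection between the two neighbourhoods, and a further bijection for each shared cell. Later work spends two WL iterations on each CWL iteration (Jogl et al., 2023, Theorem F.1; see the account in Baris, 2026). Baris (2026, Theorem 4.1) does this on the Hasse graph of any finite graded poset, by decoding two layers of hashes and reconstructing the messages from them. These later results also bound the number of iterations, which neither the original theorem nor our proof does.

In this work, we prove the theorem of Jogl et al. (2022) by *running CWL on the WL colours*. The run on cells and the run on colours obey the same formula, so there is nothing to match or reconstruct. Passing to such a quotient is a classical idea. It underlies equitable partitions (Godsil & Royle, 2001, Section 9.3) and the lifting arguments of distributed computing (Angluin, 1980; Boldi & Vigna, 2002), and Bollen et al. (2023) use it to compress the inputs of GNNs. Our contribution is to apply it to CWL, where it turns the induction step into a change of variables. We use no result from these works.

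## 2 Cellular Weisfeiler Leman

In this section, we recall the two tests. All complexes are finite, as in Jogl et al. (2022), and their topological definition is deferred to Appendix A. We write $\{\!\{\cdot\}\!\}$ for multisets. An index that ranges over a multiset takes each value as often as it occurs.

WL initially colours the vertices of a graph by their features. It then repeatedly replaces each colour by an injective hash of that colour and the multiset of neighbouring colours, until the partition into colour classes stops changing. In the resulting *stable colouring*, vertices of the same colour have the same features and the same multiset of neighbouring colours. To compare two graphs, WL is run on their disjoint union. It *distinguishes* them if their histograms of stable colours differ.

A regular cell complex $X$ has a set of cells $P_X$, a dimension $n_\sigma$ for each cell $\sigma$, and a boundary relation $\prec$. The only topological fact we need is the standard one that $\tau\prec\sigma$ implies $n_\sigma=n_\tau+1$ (Appendix A). The *boundary* and *co-boundary* of $\sigma$ are

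$$\mathcal B(\sigma)=\{\tau\mid\tau\prec\sigma\},\qquad \mathcal C(\sigma)=\{\delta\mid\sigma\prec\delta\}.$$

CWL gives all cells the same initial value $c^0_\sigma$ and, for a fixed injective function HASH, computes

$$c^{t+1}_\sigma=\mathrm{HASH}\Big(c^t_\sigma,\ \{\!\{c^t_\tau\mid\tau\in\mathcal B(\sigma)\}\!\},\ \{\!\{(c^t_\tau,c^t_\delta)\mid\delta\in\mathcal C(\sigma),\ \tau\in\mathcal B(\delta)\}\!\}\Big).\tag{1}$$

The last argument is the upper adjacency, with one entry for each pair $(\tau,\delta)$ such that $\sigma\prec\delta$ and $\tau\prec\delta$. This is the rule used by Jogl et al. (2022); Section 4 treats the other versions. CWL *distinguishes* two complexes if their histograms of $c^t$ differ for some $t$. We call the $c^t_\sigma$ *values* and reserve the word *colour* for WL.

One test is *at least as expressive* as another if it distinguishes every pair that the other distinguishes.

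## 3 Cell Encoding

**Definition 1** (Cell Encoding; Jogl et al., 2022)**.** *The graph $G_X$ has vertex set $P_X$, and the feature of vertex $\sigma$ is $n_\sigma$. Two cells are adjacent if one lies in the boundary of the other, or if both lie in the boundary of a common cell.*

Edges of the first kind change the dimension by one, and edges of the second kind preserve it. This includes loops, should one allow them. Hence

$$\mathcal B(\sigma)\text{ and }\mathcal C(\sigma)\text{ are the neighbours of }\sigma\text{ in }G_X\text{ of lower and of higher dimension, respectively.}\tag{2}$$

**Theorem 2** (Jogl et al., 2022, Theorem 2)**.** *Let $X$ and $Y$ be finite regular cell complexes. If WL does not distinguish $G_X$ and $G_Y$, then CWL does not distinguish $X$ and $Y$.*

*Proof.* Let $\pi$ be the stable colouring of the disjoint union of $G_X$ and $G_Y$. The colour of a cell determines its dimension and the multiset of its neighbours' colours. So by (2), the boundary and co-boundary of a colour are well defined by

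$$\mathcal B(\pi_\sigma)=\{\!\{\pi_\tau\mid\tau\in\mathcal B(\sigma)\}\!\},\qquad \mathcal C(\pi_\sigma)=\{\!\{\pi_\delta\mid\delta\in\mathcal C(\sigma)\}\!\}.\tag{3}$$

We can therefore run CWL with colours in place of cells, using rule (1) and the same initial value. This assigns a value $c^t_a$ to each colour $a$. We claim that

$$c^t_\sigma=c^t_{\pi_\sigma}\quad\text{for every cell }\sigma\text{ of }X\text{ or }Y.\tag{4}$$

This holds for $t=0$. If it holds for $t$, substitute (4) and then (3) into (1):

$$\begin{aligned}
c^{t+1}_\sigma&=\mathrm{HASH}\Big(c^t_{\pi_\sigma},\ \{\!\{c^t_{\pi_\tau}\mid\tau\in\mathcal B(\sigma)\}\!\},\ \{\!\{(c^t_{\pi_\tau},c^t_{\pi_\delta})\mid\delta\in\mathcal C(\sigma),\ \tau\in\mathcal B(\delta)\}\!\}\Big)\\
&=\mathrm{HASH}\Big(c^t_{\pi_\sigma},\ \{\!\{c^t_a\mid a\in\mathcal B(\pi_\sigma)\}\!\},\ \{\!\{(c^t_a,c^t_b)\mid b\in\mathcal C(\pi_\sigma),\ a\in\mathcal B(b)\}\!\}\Big)=c^{t+1}_{\pi_\sigma}.
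\end{aligned}$$

By (4), the one map $a\mapsto c^t_a$ sends the WL histograms of $G_X$ and $G_Y$ to the CWL histograms of $X$ and $Y$. If the former are equal, so are the latter. □

As an example, a filled pentagon has three stable colours $v,e,f$, for its vertices, its edges, and its face. The non-empty multisets in (3) are

$$\mathcal C(v)=\{\!\{e,e\}\!\},\quad \mathcal B(e)=\{\!\{v,v\}\!\},\quad \mathcal C(e)=\{\!\{f\}\!\},\quad \mathcal B(f)=\{\!\{e,e,e,e,e\}\!\}.$$

Because of the repetitions, these colours do not form a regular cell complex. Rule (1) does not need them to, and running it on the three colours gives the values of all eleven cells.

## 4 CW Networks

In this section, we note that the substitution uses neither the injectivity of HASH nor the particular choice of adjacencies in (1). The full rule of Bodnar et al. (2021) has two more arguments, the co-boundary and the lower adjacency:

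$$\{\!\{c^t_\delta\mid\delta\in\mathcal C(\sigma)\}\!\},\qquad \{\!\{(c^t_\tau,c^t_\delta)\mid\delta\in\mathcal B(\sigma),\ \tau\in\mathcal C(\delta)\}\!\}.\tag{5}$$

**Proposition 3.** *Let the cells of two finite regular cell complexes $X,Y$ carry features $x_\sigma$, and give their cell encodings the vertex features $(n_\sigma,x_\sigma)$. Let $c^0_\sigma=x_\sigma$, and let $c^{t+1}_\sigma$ be any function $U_t$ of the three arguments in (1) and the two in (5). If WL does not distinguish the encodings, then $X$ and $Y$ have the same histogram of $(n_\sigma,c^t_\sigma)$ for every $t$. This remains true if pairs with $\tau=\sigma$ are omitted from the upper and lower adjacencies.*

*Proof.* A colour determines $n_\sigma$ and $x_\sigma$, so we can initialise each colour with the feature of its cells. The indices in (5) also range over $\mathcal B$ and $\mathcal C$, so the same substitution proves (4), and the histograms agree as before. The pairs with $\tau=\sigma$ are the pairs $(c^t_\sigma,c^t_\delta)$ with $\delta\in\mathcal C(\sigma)$ or $\delta\in\mathcal B(\sigma)$, respectively. They are determined by the other arguments, so their removal can be made part of $U_t$. □

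The layers of a CW Network have this form, and its readout is a function of the final histogram. Thus any GNN that is as expressive as WL, applied to the encoding with cell features, is at least as expressive as CW Networks on finite complexes.

## 5 Conclusion

We have shown that on finite regular cell complexes, CWL can be run on the stable WL colours of the cell encoding without changing any value. The theorem of Jogl et al. (2022) follows at once. The proof uses the encoding only through (2), so it holds verbatim if the edges between cells of equal dimension are deleted. This recovers the fact that the Hasse graph with dimension features suffices (Baris, 2026). Since the argument starts from the stable colouring, it does not say how many WL iterations are needed for $t$ iterations of CWL. For that question we refer to Jogl et al. (2023) and Baris (2026).

## A More Details About Regular Cell Complexes

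**Definition 4** (Hansen & Ghrist, 2019; Bodnar et al., 2021)**.** *A finite regular cell complex is a topological space $X$ partitioned into finitely many cells $X_\sigma$, $\sigma\in P_X$, with the following properties.*

1. *A cell that meets the closure $\overline{X_\sigma}$ is contained in it.*
2. *For each $\sigma$, some homeomorphism from the closed ball of dimension $n_\sigma$ onto $\overline{X_\sigma}$ maps the open ball onto $X_\sigma$.*

*We write $\tau<\sigma$ if $\tau\neq\sigma$ and $X_\tau\subseteq\overline{X_\sigma}$. We write $\tau\prec\sigma$ if $\tau<\sigma$ and no $\rho$ satisfies $\tau<\rho<\sigma$.*

The following standard fact is taken for granted by Jogl et al. (2022) and is the gradedness hypothesis of Baris (2026). We include a proof for completeness. It uses invariance of dimension: if non-empty open subsets of $\mathbb R^m$ and $\mathbb R^n$ are homeomorphic, then $m=n$ (Hatcher, 2002, Theorem 2.26).

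**Lemma 5.** *In a finite regular cell complex, $\tau\prec\sigma$ implies $n_\sigma=n_\tau+1$.*

*Proof.* The set $S=\overline{X_\sigma}\setminus X_\sigma$ is the union of the cells $X_\rho$ with $\rho<\sigma$ by property 1, and it is a sphere of dimension $n_\sigma-1$ by property 2. If $\rho<\sigma$ and $\rho\neq\tau$, then $\overline{X_\rho}$ misses $X_\tau$, since otherwise $\tau<\rho<\sigma$. Removing these finitely many closed sets from $S$ leaves exactly $X_\tau$. So $X_\tau\cong\mathbb R^{n_\tau}$ is a non-empty open subset of $S$, and $n_\tau=n_\sigma-1$. □
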